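# Non-central limit theorem for the overlaps at the critical endpoints of the Nishimori line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean-field spin glass on the Nishimori line with bounded spins, at a critical point where the limiting overlap is unique and positive. We assume that the prior or a field breaks the spin-flip symmetry. We prove that the centered overlaps, multiplied by $N^{1/2k}$, converge jointly to the $k$-th root of a single Gaussian variable, where the odd integer $k\ge3$ is the order of the point. In the critical window each sample obeys the equation of state of a ferromagnet in a random field, and this field is a function of the observations.

## 1. Introduction

The fluctuations of a mean-field order parameter change nature at a critical point. The critical Curie–Weiss magnetization lives on the scale $N^{-1/4}$ and has a quartic limit law [1]. When a quenched random field is added, the critical fluctuations come mainly from the differences between samples [2]. For spin glasses much less is known. The overlap law of the critical Sherrington–Kirkpatrick model in zero field, where the limiting overlap vanishes, was obtained only recently [3].

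On the Nishimori line the Gibbs measure is the posterior of the spiked Wigner model, and the pressure is given by a replica symmetric formula [4, 5, 6, 7]. El Alaoui, Krzakala and Jordan [8] computed the covariances of the overlaps on the scale $N^{-1/2}$. Camilli, Contucci and Mingione [9] proved that the whole overlap array is asymptotically Gaussian. Both works exclude the critical points, where the covariances diverge.

Sparse or skewed priors can have a line of first-order transitions that ends at a critical point with *positive* overlap [10]. We ask what replaces the central limit theorem of [9] at such an endpoint. For similar points of constrained glasses, replica field theory and simulations indicate random-field Ising behaviour [11, 12]. The predicted orders are $N^{-1/6}$ for the fluctuations between samples and $N^{-1/3}$ for the thermal ones. These predictions are not rigorous. Here the random field is generated by the couplings, so one cannot condition on it as in [2]. Moreover, the cavity system of [8, 9] is singular.

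We determine the joint law of the overlaps at every such endpoint, for bounded priors, provided that the spin-flip symmetry is broken. In a two-parameter window we express the overlap of each sample through one asymptotically Gaussian variable. On the side of the window where the overlap has no jump, we also compute the spin-glass susceptibility of each sample, integrated over the signal-to-noise ratio. For endpoints of order three these results give the two predicted exponents.

The proof starts from the straight lines of constant overlap used in [9, Theorem 8]. We move back along the line through the endpoint by slightly more than $N^{-1/5}$. At that distance the cavity method can still be made to work, and it produces the Gaussian variable. We then condition on the signal and on most of the noise, and carry this variable to the endpoint by a comparison argument. The last step is a conditional and quantitative form of the Hamilton–Jacobi method of Mourrat [13].

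Section 2 states the results and Section 3 collects the tools. Sections 4 and 5 prove the limit theorem, and Section 6 treats the thermal fluctuations. The Appendix contains a cavity computation and the construction of examples.

## 2. Definitions and main results

Let $P_X$ be a probability measure with bounded support, and let $x_1^*,\dots,x_N^*$ be i.i.d. with law $P_X$. We realize all values of the parameters on one probability space. With independent Brownian motions $W_{ij},\tilde W_i$, the observations are
$$Y_{ij}(\lambda)=\frac{\lambda}{\sqrt N}x_i^*x_j^*+W_{ij}(\lambda)\quad(i<j),\qquad \tilde Y_i(h)=hx_i^*+\tilde W_i(h).\tag{1}$$
Let $\mathcal F_{\lambda,h}$ be the $\sigma$-algebra they generate up to the times $\lambda,h\ge 0$. The posterior given $\mathcal F_{\lambda,h}$ is the Gibbs measure $\mathcal Z^{-1}e^{-H}dP_X^{\otimes N}$, where
$$-H(x)=\sum_{i<j}\Big[\frac{Y_{ij}(\lambda)}{\sqrt N}x_ix_j-\frac{\lambda}{2N}x_i^2x_j^2\Big]+\sum_i\Big[\tilde Y_i(h)x_i-\frac h2x_i^2\Big].\tag{2}$$
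We write $\langle\cdot\rangle$ for the average over replicas $x^1,x^2,\dots$ and $\langle\cdot\,;\cdot\rangle$ for the Gibbs covariance. We set $\nu=\mathbb E\langle\cdot\rangle$, $x^0=x^*$, $q_{ab}=x^a\cdot x^b/N$ and $f=N^{-1}\log\mathcal Z$. The Nishimori identities state that $x^0,x^1,x^2,\dots$ are i.i.d. given $\mathcal F_{\lambda,h}$.

Let $\langle\cdot\rangle_r$ be the posterior of one spin given $\tilde Y_1(r)$, and put
$$\phi(r,s)=\mathbb E_z\log\int e^{\sqrt r zx+sx-rx^2/2}dP_X(x),\qquad \psi(r)=\mathbb E\phi(r,rx^*),$$
with $z$ standard Gaussian. The function $F(r)=2\psi'(r)=\mathbb E\langle x\rangle_r^2$ satisfies $F'(r)=\mathbb E\langle x;x\rangle_r^2$. It is analytic for $r>0$ (Appendix A.2). The limit of $\mathbb Ef$ is
$$p(\lambda,h)=\max_{q\ge0}\Phi_{\lambda,h}(q),\qquad \Phi_{\lambda,h}(q)=\psi(\lambda q+h)-\frac{\lambda q^2}4,\tag{3}$$
and every maximizer $\bar q$ solves $\bar q=F(\lambda\bar q+h)$.

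We call $(\lambda_c,h_c)\in(0,\infty)\times[0,\infty)$ a **critical endpoint** if $\Phi_{\lambda_c,h_c}$ has a unique maximizer $q_c$, this maximizer is positive, and $\lambda_cF'(r_c)=1$ at $r_c=\lambda_cq_c+h_c$. Its **order** is the least $k\ge2$ with $F^{(k)}(r_c)\ne0$. The order is finite because $F$ is analytic and bounded. Define
$$\kappa=-\frac{\lambda_c^{k+1}F^{(k)}(r_c)}{k!},\qquad \sigma^2=\operatorname{Var}\big(2x^*\langle x\rangle_{r_c}-\langle x\rangle_{r_c}^2\big).\tag{4}$$
Since $q_c$ is a maximizer, $k$ is odd and $\kappa>0$. Also $\sigma>0$, because $\langle x\rangle_{r_c}$ has a continuous law given $x^*$.

Set $\delta=N^{-1/(2k)}$. For $\eta,\theta\in\mathbb R$, with $\theta\le0$ if $h_c=0$, the critical window is
$$\lambda_N=\lambda_c+\theta\delta^{k-1}+\frac{\eta}{q_c}\delta^k,\qquad h_N=h_c-q_c\theta\delta^{k-1}.\tag{5}$$
Let $y(\eta,\theta)$ be the largest maximizer in
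$$\Lambda_\kappa(\eta,\theta)=\frac12\max_{y\in\mathbb R}\Big\{\eta y+\frac\theta2y^2-\frac{\kappa}{k+1}y^{k+1}\Big\}.\tag{6}$$
It solves the equation of state $\kappa y^k=\theta y+\eta$.

**Theorem 1.** *Let $(\lambda_c,h_c)$ be a critical endpoint of order $k$. Assume that $h_c>0$ or that $P_X$ is not symmetric about the origin. There are functions $Z_N$ of the observations, converging in law to a standard Gaussian $Z$, such that at every point (5) of the window*
$$\lim_{N\to\infty}\mathbb E\Big\langle\Big|N^{1/(2k)}(q_{ab}-q_c)-y(\eta+\lambda_c\sigma Z_N,\theta)\Big|\Big\rangle=0,\qquad 0\le a<b.\tag{7}$$
*The variable $Z_N$ does not depend on $(\eta,\theta)$, and it is $\mathcal F_{\lambda_N,h_N}$-measurable for large $N$. In particular, at the endpoint and for every fixed $n$,*
$$\big(N^{1/(2k)}(q_{ab}-q_c)\big)_{0\le a<b\le n}\xrightarrow{\ \mathcal D\ }\Big(\frac{\lambda_c\sigma}{\kappa}Z\Big)^{1/k}(1,\dots,1)\tag{8}$$
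*under $\nu$, where the root is the real one.*

**Remark.** The limit array in (8) has equal entries and a bimodal law, whose density vanishes at zero. For $\theta>0$ the function $y(\cdot,\theta)$ jumps at the origin. By (7), each sample then has its own transition point $\eta=-\lambda_c\sigma Z_N$.

Thermal fluctuations are invisible in (7). The next result describes them through the spin-glass susceptibility $\chi=N^{-1}\sum_{i,j}\langle x_i;x_j\rangle^2$.

**Theorem 2.** *Under the hypotheses of Theorem 1, locally uniformly in the window,*
$$N\mathbb E\langle q_{12};q_{12}\rangle=(3+o(1))\mathbb E\chi+O(1),\qquad N\mathbb E\langle q_{12};q_{13}\rangle=(1+o(1))\mathbb E\chi+O(1).\tag{9}$$
*If $\theta\le0$ and $\eta_1<\eta_2$, then*
$$\delta^{k-1}\int_{\eta_1}^{\eta_2}\chi\,d\eta-\Big[y(\eta+\lambda_c\sigma Z_N,\theta)\Big]_{\eta=\eta_1}^{\eta=\eta_2}\longrightarrow0\quad\text{in }L^1.\tag{10}$$

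Thus for $k=3$ and $\theta\le0$ the thermal variance, averaged over $\eta$, has exact order $N^{-2/3}$. The hypotheses are met in many cases, including zero field.

**Proposition 3.** *Let $P_X$ be centered with $\sup F'>F'(0)$, which holds if $(\mathbb Ex^{*3})^2>2(\mathbb Ex^{*2})^3$. Then $P_X$ has a critical endpoint with $h_c>0$, and a non-centered translate of $P_X$ has one with $h_c=0$. This applies to centered two-point priors with weights $\pi,1-\pi$ and $0<\pi(1-\pi)<1/6$. For almost every such $\pi$ these endpoints have order $3$.*

## 3. Methods and preliminary results

The hypotheses of Theorem 1 are in force through Section 6. Let $\|\cdot\|_l$ be the norm of $L^l(\nu)$. We write $\xi\prec D$ if $\|\xi\|_l\le C_{l,\iota}N^\iota D$ for all $l$ and all $\iota>0$. Estimates are uniform over the parameter region under discussion.

Fix $\tau=N^{-\alpha}$ with $5/26<\alpha<1/5$. We work in the region
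$$\mathcal S=\{(\lambda,h):h\ge0,\ \max(|\lambda-\lambda_c|,|h-h_c|)\le(1+5/q_c)\tau\},$$
and use the coordinates $v=\lambda-\lambda_c$ and $u=h-h_c+q_cv$. Put
$$\lambda_0=\lambda_c-2\tau/q_c,\qquad h_0=(h_c-\tau)_+,\qquad\mathcal F=\mathcal F_{\lambda_0,h_0}.$$
Let $\mathcal G$ be generated by $\mathcal F$ and $x^*$.

Define $X=(x_ix_j/\sqrt N)_{i<j}$ and $R_{ab}=X^a\cdot X^b/N=q_{ab}^2/2+O(1/N)$. Set
$$m=\langle x\rangle,\quad M=\langle X\rangle,\quad Q=\langle q_{12}\rangle=|m|^2/N,\quad A=\langle R_{12}\rangle=|M|^2/N,\quad \bar A=\mathbb EA.$$
At fixed $h$ we have $dY=X^0d\lambda+dW=Md\lambda+d\hat W$, where the innovation $\hat W$ is a Brownian motion in the filtration of the observations. Itô's formula gives
$$N\,df=M\cdot dY-\tfrac12|M|^2d\lambda,\qquad d\langle g\rangle=\langle g;X\rangle\cdot d\hat W\tag{11}$$
for a function $g$ of one replica. Hence $A$ is a submartingale with drift $\chi^X=N^{-1}|\langle X;X\rangle|^2$, where matrices and tensors carry the Euclidean norm. In particular $\bar A=2\partial_\lambda\mathbb Ef$ is nondecreasing.

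For $\lambda\ge\lambda_0$ and $h\ge h_0$ let $\bar f=\mathbb E_{\mathcal G}f$, the integral over the remaining Brownian increments. Then
$$\partial_\lambda\bar f=\mathbb E_{\mathcal G}\langle R_{01}-\tfrac12R_{12}\rangle,\qquad \partial_h\bar f=\mathbb E_{\mathcal G}\langle q_{01}-\tfrac12q_{12}\rangle.\tag{12}$$
Consequently, for every $q$,
$$\partial_\lambda\bar f-q\,\partial_h\bar f+\frac{q^2}4=\mathbb E_{\mathcal G}\Big\langle\frac12(q_{01}-q)^2-\frac14(q_{12}-q)^2\Big\rangle+O(1/N).\tag{13}$$

### 3.1. Properties of the cavity measure

We use Talagrand's interpolation [14] in the form of [8, 9]. Write $\epsilon^a=x_N^a$ and $q_{ab}^-=q_{ab}-\epsilon^a\epsilon^b/N$. Given a centering $q\ge0$, let
$$c_t(x^a,x^b)=t\lambda q_{ab}^-+(1-t)\lambda q+h.$$
Replace the terms of (2) that contain $x_N$ by
$$\epsilon g_t(x)+\epsilon\epsilon^0c_t(x,x^0)-\tfrac12(\epsilon)^2c_t(x,x),$$
where $\epsilon=x_N$ and $g_t$ is a centered Gaussian field with covariance $c_t$. This defines $\nu_t$, with $\nu_1=\nu$. At $t=0$ the last spin decouples and follows the scalar channel with $r=\lambda q+h$.

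The centering will be either a constant or $Q^-=\langle q_{12}^-\rangle_{t=0}$. The latter depends only on the observations that do not involve site $N$.

Let $J_{ab}=\epsilon^a\epsilon^b(q_{ab}^--q)$. Let $g$ be a function of $x^0,\dots,x^n$ and of those observations. Gaussian integration by parts gives [9, Lemma 2]
$$\frac{d}{dt}\nu_t(g)=\lambda\nu_t\Big(g\Big[\sum_{0\le a<b\le n}J_{ab}-n\sum_{a=0}^nJ_{a,n+1}+\frac{n(n+1)}2J_{n+1,n+2}\Big]\Big).\tag{14}$$
Only the noise attached to site $N$ is integrated, so (14) also holds conditionally on everything else. By Gronwall's lemma, $\nu_t(g)\le C\nu_{t'}(g)$ for $g\ge0$ and $t,t'\in[0,1]$. Each derivative in $t$ produces one factor $q_{ab}^--q$. We use these two facts to bound all Taylor remainders.

We also need two systems, with $\lambda_1\le\lambda_2$, $h_1\le h_2$ and constant centerings $q_1\le q_2$. The cross-covariance of their fields is taken to be the kernel $c_t$ of the first system. Suppose that $g$ depends on $x^0$ and on $n$ replicas of each system, those of the second being primed. Its derivative consists of the expression (14) for each system, plus the cross term
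$$\lambda_1\sum_{a,b=1}^{n+1}\varsigma_a\varsigma_b\,\nu_t\big(g\,\epsilon^a\epsilon^{b'}(q_{ab'}^--q_1)\big),\qquad\varsigma=(1,\dots,1,-n).\tag{15}$$
By the Nishimori identities, $q_{ab'}$ has under $\nu$ the law of an overlap of the first system.

The cavity matrix of [8, 9] is
$$\mathbf B(r)=\begin{pmatrix}a_1&-2a_2&a_3\\a_2&a_1-a_2-2a_3&3a_3-2a_2\\a_3&4a_2-6a_3&a_1-6a_2+6a_3\end{pmatrix},\qquad \mathbf a=\begin{pmatrix}a_1\\a_2\\a_3\end{pmatrix}=\begin{pmatrix}\mathbb E\langle x^2\rangle_r^2-F^2\\ \mathbb E\langle x^2\rangle_r\langle x\rangle_r^2-F^2\\ \mathbb E\langle x\rangle_r^4-F^2\end{pmatrix}.$$
Here $a_1-2a_2+a_3=F'$. At $r_c$ we have $a_2-a_3>0$ and $4a_2-3a_3=\sigma^2$. For the rows $\mathbf c_1=(1,-2,1)$, $\mathbf c_2=(0,1,-1)$ and $\mathbf c_3=(0,4,-3)$, direct multiplication gives
$$\mathbf c_1\mathbf B=F'\mathbf c_1,\qquad \mathbf c_2\mathbf B=F'\mathbf c_2+(a_2-a_3)(\mathbf c_1-\mathbf c_2),\qquad \mathbf c_3\mathbf B=F'\mathbf c_3+(4a_2-3a_3)\mathbf c_1.\tag{16}$$

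Given a constant $q$, put $d_{ab}=q_{ab}-q$ and
$$V=\nu(d_{12}^2)+\frac1N,\qquad\Theta=\mathbb E\langle q_{12};q_{12}\rangle+\frac1N.$$
Then $\Theta=\rho+2\beta+1/N\le V$, where $\rho=\mathbb E\chi/N$ and $\beta=\mathbb E\langle q_{12};q_{13}\rangle\ge0$.

The next lemma is the linear system of [8, 9] with explicit remainders. The smaller remainder for rows with zero sum is what allows us to come close to the endpoint.

**Lemma 4.** *Suppose that $d_{12}\prec D$, where $1/N\le D\le1$, and let $r=\lambda q+h$. For $\varphi=\varphi(d_{12})$ define*
$$\mathbf w=\big(\nu(d_{12}\varphi),\nu(d_{13}\varphi),\nu(d_{34}\varphi)\big)^\intercal,\qquad\mathbf e=(1-\lambda\mathbf B(r))\mathbf w-N^{-1}\nu(\varphi')\mathbf a.$$
*Let $\mathbf c$ be a fixed row with zero sum.*

1. *If $\varphi(d)=d$, then $\mathbf c\mathbf e\prec D\Theta$. If also $q=F(r)$, then $\mathbf e\prec DV$.*
2. *If $\varphi(d)=e^{i\xi d}$ with $\xi^2V=O(1)$, then $\mathbf c\mathbf e=O(\sqrt{V\Theta})$. If also $q=F(r)$, then $\mathbf e=O(V)$.*

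The proof is in Appendix A.1. In the first case $\mathbf c_1\mathbf w=\rho$ and $\mathbf c_2\mathbf w=\beta$.

### 3.2. Overlap concentration

A first estimate follows from the restricted interpolation of El Alaoui and Krzakala [7].

**Lemma 5.** *On $\mathcal S$ we have $f-p\prec N^{-1/2}$ and $q_{12}-q_c\prec\tau^{1/k}$, and every maximizer satisfies $|\bar q-q_c|\le C\tau^{1/k}$. Locally uniformly in the window, $q_{12}-q_c\prec N^{-1/(2k+2)}$.*

*Proof.* Extend the potential to $q<0$ by
$$\Phi(q)=\mathbb E\phi\big(\lambda|q|+h,(\lambda q+h)x^*\big)-\lambda q^2/4.$$
For $r>0$ the function $g(s)=\mathbb E\phi(r,sx^*)$ is convex, and $g(0)\le0<g(r)$. The difference $g(r)-g(-r)$ is the relative entropy between the law of $\sqrt rx^*+z$ and its mirror image. It is nonnegative, and positive if $P_X$ is not symmetric. Our hypothesis therefore gives $\Phi(q)<\Phi(|q|)$ for $q<0$ at the endpoint, so $q_c$ is the unique maximizer on $\mathbb R$.

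Near $q_c$ we expand $\Phi'(q)=\frac\lambda2(F(\lambda q+h)-q)$, and elsewhere we use compactness. For bounded $d$ this yields
$$\Phi(q_c+d)-\Phi(q_c)\le C|u||d|+C|v|d^2-cd^{k+1}\quad\text{on }\mathcal S.\tag{17}$$
This proves the claim on $\bar q$.

Average (13) over all the disorder and integrate along $\lambda q+h=\text{const}$, starting from $\lambda=0$. This gives $\mathbb Ef\ge p-C/N$, as in [4]. Gaussian concentration and bounded differences in $x^*$ give $f-\mathbb Ef\prec N^{-1/2}$.

Divide the range of $q_{01}$ into $O(N)$ intervals $I$ of length $1/N$, and let $\mathcal Z_I$ be the restricted partition functions. Fix $x^*$ and $q\in I$. Interpolate linearly to the scalar model with noise variance $\lambda|q|+h$ and signal coefficient $\lambda q+h$. In the direction of the matrix model, the derivative of the expected restricted pressure is the average of
$$\tfrac\lambda2(q_{01}-q)^2-\tfrac\lambda4(q_{12}-|q|)^2-\tfrac\lambda4q^2+O(1/N),$$
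which is at most $-\lambda q^2/4+C/N$. Drop the restriction at the scalar end, and apply Gaussian concentration and Hoeffding's inequality. For each $\iota>0$ we obtain $N^{-1}\log\mathcal Z_I\le\Phi(q)+N^{-1/2+\iota}$ for all $I$, outside an event of superpolynomially small probability.

Hence $f-p\prec N^{-1/2}$ and $p-\Phi(q_{01})\prec N^{-1/2}$. Now apply (17) and the Nishimori identities. ∎

Concentration estimates on the Nishimori line usually hold on average over a perturbation [6]. We need one at a given value of the parameters. For an interval $I=[\lambda_1,\lambda_2]$ and fixed $h$, define the slope
$$U_I=\frac{2}{|I|}\big(f(\lambda_2,h)-f(\lambda_1,h)\big).$$
Its expectation is the mean of $\bar A$ over $I$.

**Lemma 6.** *Let $s\ge1/N$. Let $I_-\subset[0,\lambda]$ and $I_+\subset[\lambda+s,\infty)$ be intervals of length $s$, with slopes $U_\pm$. Put*
$$E_1=\mathbb E(U_+-U_-)+(Ns)^{-1/2},\qquad E_l=\|U_+-U_-\|_l+(Ns)^{-1/2}\quad(l\text{ even}).$$
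*Then replicas sampled at $(\lambda,h)$ satisfy $\|R_{12}-U_-\|_l\le C_lE_l$ for $l=1$ and for even $l$.*

*Proof.* Write $\simeq$ for equality up to $C_l(Ns)^{-1/2}$ in $L^l$. Let $\bar M=s^{-1}\int_{I_-}M$. Insert the two expressions for $dY$ in (11) and apply the Burkholder inequality. We get
$$U_\pm\simeq\frac1s\int_{I_\pm}A,\qquad U_-\simeq\frac2N\bar M\cdot X^0-\frac1s\int_{I_-}A.$$
Hence $\bar M\cdot X^0/N\simeq U_-$. At any time $t\ge\lambda$, the Nishimori identities give $\bar M\cdot X^a/N\simeq\bar M\cdot M_t/N\simeq U_-$.

Let $K_t=|M_t-\bar M|^2/N$ and $K_*=s^{-1}\int_{I_-}A-|\bar M|^2/N\ge0$. Expanding the square,
$$\frac1s\int_{I_+}K_t\,dt+K_*\simeq U_+-U_-.$$
Both terms on the left are nonnegative, so both have norm at most $CE_l$. Since $K_t$ is a submartingale, $\|K_t\|_l\le CE_l$ for $t\in[\lambda,\lambda+s]$.

Put $e=X-\bar M$ and $\tilde R_{ab}=e^a\cdot e^b/N$. Then $\tilde R_{12}\simeq R_{12}-U_--K_*$, so it remains to bound $\tilde R_{12}$ at time $\lambda$. Note that $\langle\tilde R_{12}^j\rangle_t=N^{-j}|\langle e^{\otimes j}\rangle_t|^2$ is the squared norm of a martingale.

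For $l=1$, the submartingale $\langle\tilde R_{12}^2\rangle_t^{1/2}$ is at most $(\chi^X_t/N)^{1/2}+K_t$. Average over $[\lambda,\lambda+s]$ and use $\int\mathbb E\chi^Xdt\le C$. This gives $\nu|\tilde R_{12}|\le CE_1$.

For even $l$, let $g(t)=\mathbb E\langle\tilde R_{12}^l\rangle_t$, which is nondecreasing, and let $g_1(t)=\mathbb E\langle\tilde R_{12}^{l-1}\rangle_t\ge0$. By (11),
$$g_1'=N\,\mathbb E\big\langle\tilde R_{12}^{l-1}(\tilde R_{12}-2\tilde R_{13}+\tilde R_{34})\big\rangle_t.$$
We have $\langle\tilde R_{34}\rangle=K_t$. The Cauchy–Schwarz inequality for tensors gives $\langle(e\cdot\langle e\rangle/N)^l\rangle\le\langle\tilde R_{12}^l\rangle^{1/2}K_t^{l/2}$. By Hölder's inequality,
$$g\le g_1'/N+Cg^{1-1/(2l)}E_l^{1/2}+Cg^{1-1/l}E_l,$$
and so $g\le2g_1'/N+CE_l^l$.

Multiply by $b^l$, where $b(t)=(\lambda+s-t)/s$, and integrate by parts on $[\lambda,\lambda+s]$. The boundary term is nonpositive, so
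$$\int b^lg\le\frac{2l}{Ns}\int(b^lg)^{1-1/l}+CsE_l^l.$$
Young's inequality gives $\int b^lg\le CsE_l^l$. Monotonicity then gives $g(\lambda)\le CE_l^l$. ∎

To estimate the slopes, condition on $x^*$ and on the noise up to $(\lambda',h')$, with $\lambda'\le\lambda_1$ and $h'\le h$. As a function of the remaining standard Gaussian variables,
$$|\nabla U_I|^2=\frac{4}{N^2|I|^2}\Big[(\lambda_1-\lambda')|M_{\lambda_2}-M_{\lambda_1}|^2+(h-h')|m_{\lambda_2}-m_{\lambda_1}|^2+|I|\,|M_{\lambda_2}|^2\Big].\tag{18}$$

### 3.3. Lemmata

**Lemma 7.** *On $\mathcal S$ the relations (9) hold, and*
$$\mathbb E|\chi^X-q_c^2\chi|=o(N\Theta),\qquad N\Theta\le C(\partial_\lambda\bar A+1),\qquad\int N\Theta\,d\lambda\prec\tau^{1/k},\tag{19}$$
*where the integral is over a section of $\mathcal S$ at fixed $h$.*

*Proof.* Apply Lemma 4 with $q=q_c$, $D=\tau^{1/k}$ and the row $\mathbf c_2$. By (16),
$$(1-\lambda F')\beta+\lambda(a_2-a_3)(\beta-\rho)=O(1/N)+o(\Theta).$$
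Since $\lambda F'\to1$, we get $\beta=\rho+o(\Theta)+O(1/N)$. Together with $\Theta=\rho+2\beta+1/N$ this proves (9).

Let $\Delta q=q_{12}-q_{14}-q_{23}+q_{34}$, and define $\Delta R$ in the same way. Then $\chi=\frac N4\langle(\Delta q)^2\rangle$ and $\chi^X=\frac N4\langle(\Delta R)^2\rangle$. Moreover
$$|\Delta R-q_c\Delta q|\le C\max|q_{ab}-q_c|\,\max|q_{ab}-Q|+C/N.$$
Lemma 5 now gives the first claim in (19). The second follows from it, from (9), and from $\partial_\lambda\bar A=\mathbb E\chi^X$. The third follows from $\bar A-q_c^2/2\prec\tau^{1/k}$. ∎

Define
$$p_0=p(\lambda_c,h_c)+\frac{q_c}2(h-h_c)+\frac{q_c^2}4v,\qquad G(d)=F^{-1}(q_c+d)-r_c-\lambda_cd=\kappa d^k+O(d^{k+1}).$$

**Lemma 8.** *For a small fixed $c>0$, on $\mathcal S$,*
$$p=p_0+\frac12\max_{|d|\le c}\Big\{ud+\frac v2d^2-\int_0^dG\Big\}.\tag{20}$$
*For every maximizer $\bar q$ of (3), the maximum is attained at $\bar d=\bar q-q_c$, and $u+v\bar d=G(\bar d)$.*

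*Proof.* Let $q=q_c+d$ and $r=F^{-1}(q)$. By convexity of $\psi$,
$$\Phi(q)\ge\psi(r)-\frac{rq}2+\frac{hq}2+\frac{\lambda q^2}4,$$
with equality when $q=F(\lambda q+h)$. The right side equals $p_0$ at $d=0$, and its derivative in $d$ is $\frac12(u+vd-G(d))$. ∎

## 4. Proof of Theorem 1, the approach to the endpoint

In this section we construct $Z_N$. Consider the rectangle
$$\mathcal R=[\lambda_0,\lambda_c-\tau/(4q_c)]\times[h_0,h_c+\tau].$$
Near $r_c$ we have $F'\le1/\lambda_c$. So at the points of $\mathcal S$ with $\lambda\le\lambda_c-\tau/(8q_c)$, the map $q\mapsto q-F(\lambda q+h)$ has slope at least $c\tau$ near $q_c$. There $\bar q$ is unique and increasing in both parameters. With $\gamma=1-\lambda F'(\lambda\bar q+h)$,
$$c\tau\le\gamma=o(1),\qquad\partial_\lambda\bar q=F'\bar q/\gamma\le C/\tau.\tag{21}$$
We first show that the overlap fluctuates by much less than $\gamma$.

**Lemma 9.** *On $\mathcal R$ we have $q_{12}-\bar q\prec D:=N^{-1/5}$.*

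*Proof.* Fix $h\in[h_0,h_c+\tau]$ and let $\lambda_c-\lambda$ range over $[\tau/(8q_c),4\tau/q_c]$. Put $s=N^{-2/5}$ and $s_1=s\log N$. In the first two steps we assume that
$$\bar A(\lambda+s_1)-\bar A(\lambda-s_1)\le2D.\tag{22}$$

*Step 1: $R_{12}-\bar A(\lambda)\prec D$.* Suppose that $R_{12}-\bar A(\lambda)\prec D'$ on a subinterval of $[\lambda-s_1,\lambda+s_1]$, where $D\le D'\le1$. By Lemma 5 the overlap exceeds $q_c/2$ outside a negligible event. Hence also $q_{12}-q\prec D'$, with $q=(2\bar A(\lambda))^{1/2}$.

Let $I=[\lambda_1,\lambda_2]$ have length $s$ and lie in that subinterval. Since $m_{\lambda_1}\cdot m_{\lambda_2}/N$ is a conditional expectation of $\langle q_{01}\rangle_{\lambda_1}$, we have $|m_{\lambda_2}-m_{\lambda_1}|^2\prec ND'$. The same holds for $M$. Apply the Gaussian inequality $\|g-\mathbb Eg\|_l\le C_l\||\nabla g|\|_l$ [15] and (18) with $\lambda'=h'=0$. This gives
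$$U_I-\mathbb E[U_I|x^*]\prec\frac{\sqrt{D'}}{s\sqrt N}=\sqrt{DD'}.$$

To control the dependence on $x^*$, run the cavity interpolation with centering $q$ at both ends of $I$. The $t$-derivative of $\mathbb E[\log\mathcal Z|x^*]$ is a bounded multiple of $\mathbb E[\langle J_{01}-\frac12J_{12}\rangle_t|x^*]$, which is $\prec D'$. At $t=0$ the last spin contributes $\phi(r,rx_N^*)$, which changes by $O(s)$ between the ends of $I$. So $Ns\,\mathbb E[U_I|x^*]$ differs by $\prec D'$ from a function that does not depend on $x_N^*$. The same is true at every site. The martingale differences in $x_1^*,\dots,x_N^*$ are therefore $\prec D'$, and Burkholder's inequality gives $\mathbb E[U_I|x^*]-\mathbb EU_I\prec D'/(s\sqrt N)$.

By (22) we conclude that $U_I-\bar A(\lambda)\prec\sqrt{DD'}$. Lemma 6 then improves $D'$ to $\sqrt{DD'}$, on the subinterval shortened by $2s$ at each end. Starting from $D'=1$ we obtain $D^{1-2^{-n}}$ for every fixed $n$, which proves the claim.

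*Step 2: the mean.* Take $q=\nu(q_{12})=\nu(\epsilon^1\epsilon^2)$ as centering. By Step 1, $q_{12}-q\prec D$, and by (14), $\nu_0(q_{ab}^--q)\prec D^2$. A second-order expansion of $\nu_t(\epsilon^1\epsilon^2)$ now gives $q-F(\lambda q+h)\prec D^2$. Hence $q-\bar q\prec D^2/\tau$. As $\alpha<1/5$,
$$q_{12}-\bar q\prec D,\qquad\bar A=\bar q^2/2+o(D).\tag{23}$$

*Step 3: (22) holds on $\mathcal R$.* Take a grid $(\lambda_j)$ of spacing $s_1$. Call $j$ good if $\bar A(\lambda_{j+1})-\bar A(\lambda_{j-1})\le D$. Since $\bar A$ is bounded and monotone, at most $C/D$ indices are bad. As $s_1/D=o(\tau)$, there are good points on both sides of the section of $\mathcal R$.

Let $i<j$ be consecutive good indices. By (21) and (23),
$$(j-i-1)D\le2\big(\bar A(\lambda_j)-\bar A(\lambda_i)\big)\le C(j-i)s_1/\tau+o(D)=o\big((j-i)D\big).$$
This forces $j=i+1$. So all intermediate indices are good, and (22) follows. ∎

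**Proposition 10.** *There are $\mathcal F$-measurable variables $Z_N$ with $|Z_N|\le\log N$ and $\mathbb EZ_N^2\to1$, converging in law to a standard Gaussian, such that*
$$\sup_{\mathcal R}\big\|\sqrt N\gamma\,(q_{ab}-\bar q)-\sigma Z_N\big\|_2\longrightarrow0,\qquad0\le a<b.$$

*Proof.* We use Lemma 4 with $q=\bar q$. Note that $D/\gamma$ is bounded by a negative power of $N$.

*Variances.* The row $\mathbf c_1$ gives $\gamma\rho=F'/N+o(\gamma\Theta)$. By (9), $\Theta\le C(\rho+1/N)$. Therefore
$$\Theta\le\frac C{N\gamma},\qquad\frac1N+\lambda\rho=\frac{1+o(1)}{N\gamma}.\tag{24}$$
The row $\mathbf c_3$ gives
$$\gamma\,\mathbf c_3\mathbf w=(4a_2-3a_3)(1/N+\lambda\rho)+o(\gamma V).$$
Since $\mathbf c_3\mathbf w=V+O(\Theta)$, we obtain $N\gamma^2V\to\sigma^2$. By (24), $\sqrt N\gamma\|q_{ab}-Q\|_2=O(\sqrt\gamma)\to0$.

*Gaussian limit.* Let $\varphi(d)=e^{it\sqrt N\gamma d}$, with $t$ in a compact set, and let $g(t)=\nu(\varphi)$. The row $\mathbf c_1$ gives
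$$\gamma\,\mathbf c_1\mathbf w=F'\nu(\varphi')/N+O(N^{-1}\gamma^{-3/2}).$$
Inserting this in the row $\mathbf c_3$, we find
$$\gamma\,\mathbf c_3\mathbf w=(4a_2-3a_3)\frac{\nu(\varphi')}{N\gamma}+O(N^{-1}\gamma^{-5/2}).$$
Now $\mathbf c_3\mathbf w=\nu(d_{12}\varphi)+O(\sqrt\Theta)$ and $\nu(\varphi')=it\sqrt N\gamma g(t)$. Hence
$$g'(t)=-(4a_2-3a_3)\,t\,g(t)+O\big(N^{-1/2}\gamma^{-5/2}+\sqrt\gamma\big).$$
The error tends to zero because $\alpha<1/5$. Integrating, as in [9], gives $g(t)\to e^{-\sigma^2t^2/2}$.

*One variable for the whole rectangle.* Let the first system be at the corner $(\lambda_0,h_0)$ and the second at any point of $\mathcal R$. Center each at its own $\bar q$, and let $r_j=\lambda_j\bar q_j+h_j$. Put
$$\hat d=d_{01}+d_{02}-d_{12},\qquad\hat d'=d_{01'}+d_{02'}-d_{1'2'},\qquad\hat\epsilon=\epsilon^0\epsilon^1+\epsilon^0\epsilon^2-\epsilon^1\epsilon^2-\bar q_1.$$
A superscript $-$ means that site $N$ is omitted. Let $\sigma_{12}$ be the covariance of $2x^*\langle x\rangle_r-\langle x\rangle_r^2$ at $r=r_1$ and $r=r_2$. Then $\sigma_{12}\to\sigma^2$. By symmetry among the sites,
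$$\nu(\hat d\hat d')=\nu(\hat\epsilon\,\hat d'^-)+(\sigma_{12}+o(1))/N.$$

We expand the first term at $t=0$, where it vanishes. Let $(e_{ab})$ be an exchangeable symmetric array, $\hat e=e_{01}+e_{02}-e_{12}$ and $\varrho=\mathbb E[e_{12}(e_{12}-2e_{13}+e_{34})]$. Counting common indices gives
$$\mathbb E[\hat e(e_{01}+e_{02}-2e_{03})]=2\varrho,\qquad\mathbb E[\hat e(e_{12}-2e_{13}-2e_{23}+3e_{34})]=-\varrho.\tag{25}$$
These are the two groups of terms in (14) for $n=2$. The derivative at $t=0$ has three parts.

- For the first system, apply (25) to $e_{ab}=\epsilon^a\epsilon^b$, for which $\varrho=F'(r_1)$. The contribution is $\lambda_1F'(r_1)\,\nu_0(\hat d^-\hat d'^-)$.
- For the second system, apply (25) to its overlaps. The spin factors of the two groups are $\mathbb E[\langle\hat\epsilon\rangle_{r_1}x^*\langle x\rangle_{r_2}]$ and $\mathbb E[\langle\hat\epsilon\rangle_{r_1}\langle x\rangle_{r_2}^2]$. The contribution is $\frac14\lambda_2\sigma_{12}\,\nu_0((\Delta q'^-)^2)=\lambda_2\sigma_{12}\rho_2(1+o(1))$.
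- In the cross term (15) the spin factor does not depend on $b$. The variables $x^0,x^{1'},x^{2'},x^{3'}$ are exchangeable jointly with $x^a$, so $\nu_0(q_{ab'}^-\hat d'^-)$ is the same for $b=1,2,3$. The term vanishes because $\sum_b\varsigma_b=0$.

The Taylor remainder, and the error in replacing $\nu_0(\hat d^-\hat d'^-)$ by $\nu(\hat d\hat d')$, are
$$\prec D\big(\sqrt{V_1}+\sqrt{V_2}\big)\sqrt{V_2}\le\frac{CD}{N\tau\gamma_2}.$$
Thus
$$\gamma_1\nu(\hat d\hat d')=\sigma_{12}\Big(\frac1N+\lambda_2\rho_2\Big)+o\Big(\frac1{N\gamma_2}\Big).$$

Let $T_j=\sqrt N\gamma_j(Q_j-\bar q_j)$. By (24) and the variance estimates, $\mathbb ET_1T_2$, $\mathbb ET_1^2$ and $\mathbb ET_2^2$ all tend to $\sigma^2$. So $\|T_1-T_2\|_2\to0$ uniformly. Define $Z_N$ by truncating $T_1/\sigma$ at $\pm\log N$. Convergence in law and of the second moments makes $T_1^2$ uniformly integrable, so the truncation is negligible in $L^2$. ∎

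## 5. Proof of Theorem 1, the critical window

Fix a point $(\lambda_N,h_N)$ of the window and put $\zeta=\lambda_c\sigma Z_N/\sqrt N$. We study $\bar f$ on the parallelogram
$$\mathcal D=\{(\lambda,h):h_N\le h\le h_c+\tau,\ |u|\le\tau/2\}.$$
Its top side lies inside the top side of $\mathcal R$, and its bottom side contains $(\lambda_N,h_N)$. In this section
$$s=N^{-1/2}/\log^2N,\qquad s'=N^{-1/2}/\log N.$$
We denote by $g_s$ the average of a function $g$ over $[\lambda-s/2,\lambda+s/2]$ at fixed $h$.

### 5.1. The top side

The line $u=0$ meets the top side at a point where $\bar d=0$. Let $c_N$ be the value of $\bar f-p$ there.

**Lemma 11.** *There are variables $\mathcal E_N\ge0$ with $\mathbb E\mathcal E_N^2\to0$ such that, on the top side of $\mathcal R$,*
$$\big|\bar f-c_N-p-\tfrac12\zeta\bar d\big|\le\mathcal E_N\,\delta^{k+1}\big(1+\bar d^{\,2}/\delta^2\big).$$

*Proof.* Since $\partial_\lambda p=\bar q^2/4$, (12) gives
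$$\partial_\lambda(\bar f-p)=\tfrac{\bar q}2\mathbb E_{\mathcal G}\langle2d_{01}-d_{12}\rangle+O\big(\mathbb E_{\mathcal G}\langle d_{01}^2+d_{12}^2\rangle+1/N\big).$$
By Lemma 9, the $L^2$ norm of the last term is $\prec D\sqrt V$. Use $\bar d$ as the variable along the side. By (21) and Proposition 10, the derivative of $\bar f-p$ in $\bar d$ is $\zeta/2+N^{-1/2}e(\bar d)$, with $\sup\|e\|_2\to0$. Take $\mathcal E_N=\int|e(\delta y)|(1+y^2)^{-1}dy$, and recall that $N^{-1/2}=\delta^k$. ∎

### 5.2. A conditional Hamilton–Jacobi inequality

Given $\mathcal G$ the Nishimori identities no longer hold, and $\bar f$ need not be convex. We collect the resulting errors in
$$\vartheta_\lambda^2=\big\langle(q_{12}-Q)^2+(q_{01}-Q)^2\big\rangle+\sup_{\lambda'\ge\lambda}\Big(\frac{m_\lambda\cdot(m_{\lambda'}-m_\lambda)}N\Big)^2+\mathbf 1\{Q<q_c/2\}+\frac1N.$$
The martingale under the supremum is closed by $\langle q_{01}\rangle_\lambda-Q_\lambda$. Doob's inequality and Lemma 5 give $\mathbb E\vartheta^2\le C\Theta$. By (19),
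$$\Xi(h):=\frac1s\int_{\lambda_0}^{\lambda_c+2\tau/q_c}\mathbb E_{\mathcal G}\vartheta_\lambda^2\,d\lambda\quad\text{satisfies}\quad\mathbb E\,\Xi(h)\prec\tau^{1/k}N^{-1/2}.\tag{26}$$

**Lemma 12.** *Let $(\lambda,h)\in\mathcal D$ and $\omega=s^{-1}[\bar f_s(\lambda+4s)+\bar f_s(\lambda-4s)-2\bar f_s(\lambda)]_+$. There is a $\mathcal G$-measurable $q\ge q_c/2$ such that, at $(\lambda,h)$,*
$$\partial_\lambda\bar f_s-q\,\partial_h\bar f_s+\frac{q^2}4\le C\Big[\omega^2+\Xi+\frac1{Ns}+\frac{\tau}{Ns^2}\big(\omega+\sqrt\Xi\big)\Big].\tag{27}$$

*Proof.* For $\lambda_1\le\lambda_2$,
$$Q_{\lambda_2}-Q_{\lambda_1}=|m_{\lambda_2}-m_{\lambda_1}|^2/N+2m_{\lambda_1}\cdot(m_{\lambda_2}-m_{\lambda_1})/N.\tag{28}$$
So the nondecreasing process $P_\lambda=\frac12(\inf_{\lambda'\ge\lambda}Q_{\lambda'})^2$ satisfies
$$Q^2/2=P+O(\vartheta),\qquad\langle2R_{01}-R_{12}\rangle=P+O(\vartheta).\tag{29}$$
We also have
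$$|m_{\lambda_2}-m_{\lambda_1}|^2+|M_{\lambda_2}-M_{\lambda_1}|^2\le CN\big(P_{\lambda_2}-P_{\lambda_1}+\vartheta_{\lambda_1}+\vartheta_{\lambda_2}\big).\tag{30}$$
For $m$ this follows from (28) and (29), since either $Q_{\lambda_2}\ge q_c/2$ or $\vartheta_{\lambda_2}\ge1$. For $M$, write $\langle x_ix_j\rangle=m_im_j+\langle x_i;x_j\rangle$ and use $\chi/N\le\vartheta^2\le C\vartheta$.

By (12) and (29), $2\partial_\lambda\bar f=\mathbb E_{\mathcal G}P+O(\mathbb E_{\mathcal G}\vartheta)$. The second difference in $\omega$ equals $\int_0^{4s}[\partial_\lambda\bar f_s(\lambda+t)-\partial_\lambda\bar f_s(\lambda-t)]dt$. The contribution of $P$ to the integrand is nonnegative. Keeping only its part with $t\ge3s$, we get
$$\mathbb E_{\mathcal G}\big[P_{\lambda+5s/2}-P_{\lambda-5s/2}\big]\le C\big(\omega+\sqrt\Xi\big).\tag{31}$$

Let $\bar U_-$ be the average of $U_{[t,t+s]}$ over $t\in[\lambda-\frac52s,\lambda-\frac32s]$, and $\bar U_+$ its average over $t\in[\lambda+\frac12s,\lambda+\frac32s]$. Let $P_\pm$ be the same averages of $s^{-1}\int_t^{t+s}P$. By (11) and (29),
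$$\mathbb E_{\mathcal G}(\bar U_\pm-P_\pm)^2\le C\big(\Xi+1/(Ns)\big).$$
Apply the Gaussian Poincaré inequality, with (18) at $(\lambda',h')=(\lambda_0,h_0)$. By (30) and (31),
$$\operatorname{Var}_{\mathcal G}\bar U_\pm\le\frac C{Ns}+\frac{C\tau}{Ns^2}\big(\omega+\sqrt\Xi\big).$$
For $|t-\lambda|\le s/2$ we have $P_-\le P_t\le P_+$. With (31), it follows that $\mathbb E_{\mathcal G}(P_t-\mathbb E_{\mathcal G}P_-)^2$ is bounded by the right side of (27).

Choose $q=\max\{q_c/2,(2\mathbb E_{\mathcal G}P_-)^{1/2}\}$. Then $\langle(q_{01}-q)^2\rangle_t\le C(P_t-\mathbb E_{\mathcal G}P_-)^2+C\vartheta_t^2$. Average (13) over $t$ and discard its negative term. ∎

The proof only integrates over the remaining Brownian increments. So for each value of the conditioning, (27) holds simultaneously at all points of $\mathcal D$.

### 5.3. The conditional pressure in the window

**Proposition 13.** *Let $\Gamma_N(\eta)=\delta^{-k-1}(\bar f_s-c_N-p_0)(\lambda_N,h_N)$. Then*
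$$\mathbb E\big|\Gamma_N(\eta)-\Lambda_\kappa(\eta+\lambda_c\sigma Z_N,\theta)\big|\longrightarrow0.$$

*Proof. Upper bound.* Fix $0<\kappa'<\kappa$ and define the convex function
$$\Psi=p_0+\Lambda_{\kappa'}(u+\zeta,v).$$
On $\mathcal S$ the maximizer $d$ in its definition is $o(1)$. Where $d$ is unique, $\partial_h\Psi=(q_c+d)/2$ and $\partial_\lambda\Psi=(q_c+d)^2/4$. At fixed $h$ uniqueness fails for at most one $\lambda$. So $\Psi_{s'}$ is $C^1$, and for every $q$,
$$\partial_\lambda\Psi_{s'}-q\,\partial_h\Psi_{s'}+q^2/4\ge0.\tag{32}$$

We next bound its curvature. The maximizer is nondecreasing in $\lambda$ and satisfies
$$v=\frac{\kappa'd^k-(h-h_c+\zeta)}{q_c+d}.$$
Put $t=h-h_N\ge0$, so that $h-h_c+\zeta\ge t-C\delta^{k-1}$. If $\lambda$ increases by at most $\delta^k$, the increment $\Delta$ of $d$ obeys
$$c\Delta^k+ct\Delta-C\delta^{k-1}\Delta\le\delta^k.$$
This gives first $\Delta\le C\delta$, and then $\Delta\le C\omega_0(t)$, where $\omega_0(t)=\min(\delta,\delta^k/t)$. Hence
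$$\partial_\lambda^2\Psi_{s'}\le C\omega_0(t)/s'.\tag{33}$$

Let $w=\bar f_s-c_N-\Psi_{s'}$. We bound it first on the top and near the sides of $\mathcal D$. Taking $d=\bar d$ in the definition of $\Psi$, we get from (20)
$$\Psi\ge p+\tfrac12\zeta\bar d+c\,\bar d^{\,k+1}.$$
On the top side, Lemma 11 and $k+1\ge4$ then give $\bar f-c_N-\Psi\le C\delta^{k+1}(\mathcal E_N+\mathcal E_N^2)$.

Where $|u|\ge\tau/4$, Lemma 8 gives $|\bar d|\ge c\tau^{1/k}$, and so $\Psi-p\ge c\tau^{4/3}$. On the other hand $\bar f-p$ is Lipschitz, so Lemma 5 and a union bound give $\sup|\bar f-p|\prec N^{-1/2}$. This is polynomially smaller than $\tau^{4/3}$.

By convexity $\Psi_s\le\Psi_{s'}$. We conclude that $w\le E_0$ on the top of $\mathcal D$ and on $\mathcal D\cap\{|u|\ge\tau/3\}$, for a variable $E_0\ge0$ with $\mathbb EE_0=o(\delta^{k+1})$.

Let $\mu(h)$ be the maximum of $w$ over the section of $\mathcal D$ at height $h$. This is a Lipschitz function. If $\mu(h)>E_0$, the maximum is attained at a point with $|u|<\tau/3$. There $\partial_\lambda w=0$, and the second difference of $\bar f_s$ is at most that of $\Psi_{s'}$. By (33), $\omega\le C\omega_0/\log N$ at that point.

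Subtract (32) from (27). For almost every $h$ with $\mu(h)>E_0$ we obtain
$$-\mu'(h)=-\partial_hw\le C\Big[\frac{\omega_0^2}{\log^2N}+\Xi+\frac1{Ns}+\frac\tau{Ns^2}\big(\omega_0+\sqrt\Xi\big)\Big].$$
We integrate over $h$ and take expectations. The first term contributes $O(\delta^{k+1}/\log^2N)$. By (26), the others contribute
$$\prec\tau N^{-1/2}+\tau^{2+1/(2k)}N^{-1/4}.$$
This is polynomially smaller than $\delta^{k+1}=N^{-1/2-1/(2k)}$ when $\alpha>1/(2k)$ and $\alpha>(k+2)/(8k+2)$. Both conditions hold for all $k\ge3$, because $\alpha>5/26$.

Thus $\mathbb E\,w(\lambda_N,h_N)_+=o(\delta^{k+1})$. Now use the scaling $\Lambda(\delta^k\eta,\delta^{k-1}\theta)=\delta^{k+1}\Lambda(\eta,\theta)$, the relation $s'=o(\delta^k)$, and the bound on $\mathbb EZ_N^2$. Letting $\kappa'\uparrow\kappa$ after $N\to\infty$, we get
$$\mathbb E\big(\Gamma_N(\eta)-\Lambda_\kappa(\eta+\lambda_c\sigma Z_N,\theta)\big)_+\longrightarrow0.\tag{34}$$

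*Lower bound.* Let $d_*=\delta\,y(\eta+\lambda_c\sigma Z_N,\theta)$ and $q=q_c+d_*$. These are $\mathcal F$-measurable. Consider the line $\lambda q+h=\text{const}$ from the top of $\mathcal D$ to $(\lambda_N,h_N)$. The affine function
$$L=p_0+\frac12\Big(ud_*+\frac v2d_*^2-\int_0^{d_*}G\Big)$$
satisfies $\partial_\lambda L-q\partial_hL+q^2/4=0$, and $L\le p$ by (20).

The Nishimori identities hold conditionally on $\mathcal F$. So the conditional expectation given $\mathcal F$ of the right side of (13) is at least $-C/N$. Therefore $\mathbb E(\bar f-L)$ at $(\lambda_N,h_N)$ is at least its value at the top end of the line, minus $C/N$.

Along the line, $u+vd_*$ is constant and of size $O(N^{-1/2}\log N)$. At the top end $v\le-c\tau$, and by Lemma 8,
$$G(\bar d)-G(d_*)+|v|(\bar d-d_*)=u+vd_*-G(d_*)=O(N^{-1/2}\log N).$$
Since $G$ is increasing, $|\bar d-d_*|\le C\tau^{-1}N^{-1/2}\log N$, which is polynomially smaller than $\delta$. Lemma 11 now gives
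$$\mathbb E(\bar f-L)(\lambda_N,h_N)\ge\mathbb E\big[c_N+\tfrac12\zeta d_*\big]-o(\delta^{k+1}).$$
By convexity $\mathbb E\bar f_s\ge\mathbb E\bar f$. Hence $\mathbb E\Gamma_N(\eta)\ge\mathbb E\Lambda_\kappa(\eta+\lambda_c\sigma Z_N,\theta)-o(1)$. Together with (34) this proves the proposition. ∎

### 5.4. From the pressure to the overlap

Keep $\theta$ fixed. By Lemma 5, locally uniformly in $\eta$,
$$\big\|R_{12}-q_c^2/2-q_c(q_{12}-q_c)\big\|_1=o(\delta).\tag{35}$$
The convex functions $\mathbb E\Gamma_N$ converge to $\mathbb E\Lambda_\kappa(\eta+\lambda_c\sigma Z,\theta)$, which is smooth in $\eta$. Their derivatives converge as well. Fix $\iota\in(0,1)$ and put $S=\iota\delta^k/q_c$. Since $\bar A$ is monotone and $s=o(S)$,
$$\bar A(\lambda_N+3S)-\bar A(\lambda_N-3S)\le C\delta(\iota+o(1)).\tag{36}$$

Apply Lemma 6 with $l=1$ and intervals of length $S$. Take $I_+=[\lambda_N+S,\lambda_N+2S]$ and $I_-=[\lambda_N-2S+t,\lambda_N-S+t]$, where $|t|\le s/2$. This gives
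$$\|R_{12}-U_-\|_1\le C\delta(\iota+o(1)).$$
Both $M$ and $m$ are martingales. By (35) and (36), their increments over $I_-$ have mean square $O(N\delta)$. The Poincaré inequality and (18) yield
$$\mathbb E\operatorname{Var}_{\mathcal G}U_-\le C_\iota(N^{-1/2}+\tau\delta)=o(\delta^2).$$
So we may replace $U_-$ by $\mathbb E_{\mathcal G}U_-$. The average of the latter over $t$ is
$$\frac{q_c^2}2+\frac{2q_c\delta}{\iota}\big[\Gamma_N(\eta-\iota)-\Gamma_N(\eta-2\iota)\big].$$
Since $2\partial_\eta\Lambda_\kappa=y$, Proposition 13 and (35) give
$$\limsup_{N\to\infty}\Big\|\frac{q_{12}-q_c}\delta-\frac1\iota\int_{\eta-2\iota}^{\eta-\iota}y(\eta'+\lambda_c\sigma Z_N,\theta)\,d\eta'\Big\|_1\le C\iota.$$
The function $y(\cdot,\theta)$ is monotone, and $\mathbb Ey(\eta'+\lambda_c\sigma Z_N,\theta)$ converges to a smooth function of $\eta'$. So the average above differs from $y(\eta+\lambda_c\sigma Z_N,\theta)$ by at most $C\iota+o(1)$ in $L^1$.

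Letting $\iota\to0$ proves (7) for $q_{12}$. For large $N$ we have $\mathcal F\subset\mathcal F_{\lambda_N,h_N}$, so the Nishimori identities extend (7) to all pairs $a<b$. Statement (8) is the case $\eta=\theta=0$. ∎

## 6. Proof of Theorem 2

The relations (9) were proved in Lemma 7. Fix $\theta\le0$ and regard $\eta\in[\eta_1,\eta_2]$ as time. Put
$$y_\eta=y(\eta+\lambda_c\sigma Z_N,\theta),\qquad e_\eta=\frac{A-q_c^2/2}{q_c\delta}-y_\eta,\qquad K_\eta=\frac{\delta^{k-1}}{q_c^2}\int_{\eta_1}^\eta\chi^Xd\eta'.$$
By (11), $de=dK-dy+dL$, where $L$ is a continuous martingale starting at zero. By (7) and (35), $\mathbb E|e_\eta|\to0$ for each $\eta$.

We claim that $\sup_\eta|e_\eta|\to0$ in probability. For $\eta\in[\eta',\eta'']$,
$$A_{\eta'}+\frac2NM_{\eta'}\cdot(M_\eta-M_{\eta'})\le A_\eta\le\mathbb E[A_{\eta''}\mid\mathcal F_\eta],$$
where $\mathcal F_\eta$ denotes the observations at time $\eta$. The martingale on the left is closed by $2\langle R_{01}-R_{12}\rangle_{\eta'}$, which is $o(\delta)$ in $L^1$. On the right, $y_{\eta''}$ is $\mathcal F$-measurable. Doob's weak inequality therefore gives
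$$\sup_{[\eta',\eta'']}|e|\le y_{\eta''}-y_{\eta'}+o(1)$$
in probability. For $\theta\le0$ the function $y(\cdot,\theta)$ is uniformly continuous, so a fine partition proves the claim.

Let $T$ be the first time at which $|e|\ge\iota$, or $\eta_2$ if there is none. Itô's formula for $e^2$ gives
$$\mathbb EL_T^2\le\iota^2+2\iota\,\mathbb E\big[K_{\eta_2}+y_{\eta_2}-y_{\eta_1}\big]\le C\iota.$$
Hence $L_{\eta_2}\to0$ in probability, and so does $K_{\eta_2}-(y_{\eta_2}-y_{\eta_1})$. The mean of this difference tends to zero. Its negative part is bounded by the uniformly integrable variable $y_{\eta_2}-y_{\eta_1}$. So the convergence holds in $L^1$.

Finally, (19) allows us to replace $\chi^X/q_c^2$ by $\chi$, with an $L^1$ error $o(\mathbb EK_{\eta_2}+1)$. This is (10). ∎

## 7. Conclusions and perspectives

At a critical endpoint with broken spin-flip symmetry, the Gaussian array of [9] collapses to a single variable. The disorder acts on the overlap through one effective field, which can be read from the observations at a distance much larger than the critical window. The equation of state then turns this Gaussian field into the non-Gaussian law (8).

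Our arguments use $q_c>0$ in an essential way, so they do not cover the Ising point $\lambda=1$. They also leave out symmetric priors in zero field. For the thermal fluctuations we obtained the size after integration over $\eta$, but not their law at a given point. It would be natural to look for that law, and to extend the present results to vector spins and to interactions of higher order.

## Appendix A. Intermediate results

### A.1. Proof of Lemma 4

By symmetry among the sites, $\nu(d_{ab}\varphi)=\nu((\epsilon^a\epsilon^b-q)\varphi)$. Write
$$\varphi(d_{12})=\varphi^-+N^{-1}\epsilon^1\epsilon^2\varphi'(d_{12}^-)+O(N^{-2}\|\varphi''\|_\infty),\qquad\varphi^-=\varphi(d_{12}^-).$$
In the second term replace $\nu$ by $\nu_0$, factorize, and return to $\nu$. This gives $N^{-1}\nu(\varphi')\mathbf a$, plus a multiple of $(1,1,1)^\intercal$ that vanishes if $q=F(r)$. The errors, including the last term of the expansion, are $\prec D/N$ in case 1 and $O(1/N)$ in case 2.

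For the first term, take any centering $q'$ and put $r'=\lambda q'+h$. Apply (14) at $t=0$, and use the Nishimori identities to treat $x^0$ as one more replica. Collect the terms according to the indices they share with $\{1,2\}$. As in [9, Section 4], the three derivatives of $\nu_t((\epsilon^a\epsilon^b-F(r'))\varphi^-)$, for $ab=12,13,34$, form the vector
$$\lambda\,\nu_0\Big(\mathbf B(r')\,\big(q_{12}^--q',\ q_{13}^--q',\ q_{34}^--q'\big)^\intercal\varphi^-\Big).\tag{37}$$
The values at $t=0$ vanish.

If $q=F(r)$, take $q'=q$. The Taylor remainder, and the error in replacing $\nu_0$ by $\nu$ in (37), are bounded by sums of terms $C\nu(|d_{ab}^-d_{cd}^-\varphi^-|)$. These are $\prec DV$ in case 1 and $O(V)$ in case 2. Restoring site $N$ costs $\prec D/N$ and $O(1/N)$ respectively. This proves the bounds on $\mathbf e$.

For a row $\mathbf c$ with zero sum, take $q'=Q^-$. The constant subtracted from $\epsilon^a\epsilon^b$ is now irrelevant. The combination $\sum c_{ab}\epsilon^a\epsilon^b$ has zero Gibbs mean, so in case 1 we may replace $\varphi^-$ by $q_{12}^--Q^-$. For all $a\neq b$ and all $t$,
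$$\nu_t\big((q_{ab}^--Q^-)^2\big)\le C\nu_0\big((q_{12}^--q_{34}^-)^2\big)\le C\Theta.$$
Also $q_{ab}^--Q^-\prec D$ and $Q^--q\prec D$. The Taylor remainder is therefore $\prec D\Theta$ in case 1 and $O(\Theta)$ in case 2.

Replacing $\mathbf B(r')$ by $\mathbf B(r)$ costs terms $C\nu_0(|Q^--q|\,|q_{ab}^--Q^-|\,|\varphi^-|)$. These are $\prec D\Theta$ and $O(\sqrt{V\Theta})$ respectively. Returning from $\nu_0$ to $\nu$ costs as much as the Taylor remainder, and site $N$ is restored as before. All rows of $\mathbf B$ sum to $F'$, so $\mathbf c\mathbf B$ has zero sum. Hence $Q^-$ drops out, and the main term is $\lambda\mathbf c\mathbf B\mathbf w$. ∎

### A.2. Analyticity of $F$ and proof of Proposition 3

Let $\mathcal Z(Y,r)=\int e^{Yx-rx^2/2}dP_X(x)$. Since the support is bounded, $|\mathcal Z(Y,r)|\ge\frac12\mathcal Z(Y,\operatorname{Re}r)$ for real $Y$ and small $|\operatorname{Im}r|$. So the posterior mean is bounded and holomorphic in $r$ in a strip. Integrating its square against the density $(2\pi r)^{-1/2}e^{-(Y-rx^*)^2/(2r)}$ shows that $F$ is analytic for $r>0$.

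Let $k_2,k_3$ be the second and third cumulants of $\langle\cdot\rangle_r$. The scalar version of (11) gives $dk_2=k_3\,d\hat W-k_2^2\,dr$. This yields the known formula [16]
$$F''=\mathbb E[k_3^2-2k_2^3].$$
The moment condition in Proposition 3 says that $F''(0)>0$.

Since $F'(r)\to0$ as $r\to\infty$, the supremum of $F'$ is attained at some $r_c>0$. Set
$$\lambda_c=1/F'(r_c),\qquad q_c=F(r_c),\qquad h_c=r_c-\lambda_cq_c.$$
As $F(0)=0$, we have $F(r_c)<r_cF'(r_c)$, so $h_c>0$. The potential $\Phi_{\lambda_c,h_c}$ is concave, analytic and not constant, so $q_c$ is its unique maximizer. Translating the prior by $(h_c/\lambda_c)^{1/2}$ adds $h_c/\lambda_c$ to $F$. The same argument then shows that $(\lambda_c,0)$ is a critical endpoint of the translated prior, with the same $r_c$ and the same order.

For a two-point prior, rescale so that the atoms are at distance one. Then $k_3^2-2k_2^3=k_2^2(1-6k_2)$, and $F''(0)>0$ exactly when $0<\pi(1-\pi)<1/6$. Let $b>0$ be the prior log-odds of the heavier atom. The posterior log-odds $L$ has density proportional to $\cosh(L/2)e^{-(L-b)^2/(2r)}$, and $k_2=1/(4\cosh^2(L/2))$. So $F''(r)$ is a positive smooth multiple of
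$$I(r,b)=\int_0^\infty g(L)\,e^{-L^2/(2r)}\cosh(Lb/r)\,dL,\qquad g=\cosh(L/2)\,k_2^2(1-6k_2).$$
The function $g$ is negative before some $L_0>0$ and positive after it. At a zero of $I$,
$$r\,\partial_bI=\int_0^\infty g(L)\,e^{-L^2/(2r)}\cosh(Lb/r)\big[L\tanh(Lb/r)-L_0\tanh(L_0b/r)\big]dL>0.$$
The zero set of $I$ is therefore a countable union of smooth graphs $b=b(r)$. By Sard's theorem almost every $b$ is a regular value of all of them. For such $b$ every zero of $F''$ on $(0,\infty)$ is simple, which means that $k=3$. ∎
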